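# Minimax Anomaly Detection in Cyclostationary Data, Uniformly in the Period and the Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change is to be detected in an independent and periodically identically distributed process. Each period is divided into batches, and the change moves an unknown set of batches to unknown parameter values. Existing guarantees for this problem fix the model and let the mean time to false alarm $\beta$ grow. Here, matching upper and lower bounds on the minimax delay are obtained that hold uniformly over all periods up to $\beta/2$, all batch layouts and all numbers of affected batches. One stopping time attains the upper bound without knowing how many batches change. The bounds cover Gaussian and Poisson data with unbounded post-change parameter sets, and the order of their error in $\log\beta$ cannot be reduced. For long periods, the classical delay formula fails, and the generalized likelihood ratio rule can be exponentially slower than the optimum.

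**Index Terms:** Quickest change detection, periodic data, sparse changes, minimax delay, count data

## 1. Introduction

Traffic counts, social media activity and many physiological signals repeat their statistical behavior from one cycle to the next. Banerjee, Whipps, Gurram and Tarokh [1] modeled such data by independent and periodically identically distributed (i.p.i.d.) processes, with a period of $T$ samples divided into $E$ batches. They gave one generalized likelihood ratio (GLR) rule for a change in a single batch and another for a change in all the batches. For finite post-change parameter sets, their Theorems 4.1 and 4.2 state that these rules detect a change at time one with delay $O(\log\beta)$.

Banerjee, Gurram and Whipps [2] strengthened this to first-order minimax optimality. For a finite post-change family, a bank of CUSUM statistics attains the delay $(1+o(1))\log\beta/I$, where $I$ is the Kullback–Leibler divergence averaged over a period. A Bayesian theory appears in [3], and robust and multislot versions appear in [4].

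These asymptotic results keep $T$ and $E$ fixed, so the delay in them lasts many periods. Applications look different. The experiment in [1] has 6598 samples per cycle, and a weekly cycle sampled once per second has $T=604800$, whereas $\log\beta$ is rarely more than a few dozen. In this paper, we let the whole model vary with $\beta$. Our contributions are the following.

1. We define a delay function $d_s(\beta)$ for changes affecting at least $s$ batches. We prove that the minimax delay, under both Pollak's and Lorden's criteria, lies between
$$(1-\delta)\,d_s(\beta^{1-6\delta})\quad\text{and}\quad(1+7\delta)\,d_s(\beta^{1+6\delta}),\qquad \delta=O\big((\log\beta)^{-1/6}\big).$$
This is uniform in $T\le\beta/2$, in $E$, in $s$ and in the batch lengths. One rule attains the upper bound for every $s$. The two models of [1] correspond to $s=1$ and $s=E$. See Theorem 3.3.

2. We remove the finiteness assumption. For Gaussian and Poisson data, the result covers the entire set $\{\lambda:|\lambda-\theta|\ge\epsilon\}$ introduced in [1]. See Theorem 3.4.

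3. We evaluate the delay in regimes where it differs from $\log\beta/I$. We also show that the GLR rule can have delay linear in $\beta$, and that our error term has the right order. See Section 4.

4. The closest results with a growing dimension concern parallel data streams; see the survey [9]. Second-order optimality is known for a fixed number of streams [5]. Building on the mixture rule of Xie and Siegmund [6], Chan [7] treated identical Gaussian streams when the sparsity and $\log\beta$ are powers of the number of streams. He found the delay constant in one regime and the delay exponent in another. Gaussian variance changes are studied in [8]. Our theorem assumes no scaling relation, and allows non-Gaussian batches with different laws and lengths.

Several of our tools are borrowed. Product priors with a constraint on the expected sparsity come from Ingster's work [10], and fixed-sample error exponents for sparse alternatives are studied in [11], [12]. The reduction of a delay bound to a test on one window, and geometric grids of window lengths, follow Lai [13], [14]. The main new ingredients are a variance inequality for mixture likelihood ratios (Lemma 3.1) and the resulting uniform version of Stein's lemma (Lemma 3.2).

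## 2. Mathematical Model and Problem Formulation

Let $B_1,\dots,B_E$ be any partition of $\{1,\dots,T\}$ into nonempty sets. Write $b(k)=j$ if $k$ is congruent modulo $T$ to an element of $B_j$. Batch $j$ has a family of positive densities $p_j(\cdot\,;\lambda)$, a known baseline parameter $\theta_j$, and a nonempty compact metric space $\Lambda^j$ of post-change parameters. Put $\Theta^j=\Lambda^j\cup\{\theta_j\}$, where $\theta_j\notin\Lambda^j$ is an isolated point.

A *configuration* is a vector $\boldsymbol\lambda\in\prod_j\Theta^j$. It affects $N(\boldsymbol\lambda)=\#\{j:\lambda_j\in\Lambda^j\}$ batches. Under $\mathbb P_\nu^{\boldsymbol\lambda}$, the observations are independent, with
$$Y_k\sim p_{b(k)}(\cdot\,;\theta_{b(k)})\ \text{ for }k<\nu,\qquad Y_k\sim p_{b(k)}(\cdot\,;\lambda_{b(k)})\ \text{ for }k\ge\nu .$$
The law without a change is $\mathbb P_\infty$. Stopping times may be randomized, and $\mathcal F_n$ denotes the information available at time $n$. For $s\in\{1,\dots,E\}$, the delays of Pollak [15] and Lorden [16] are
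$$\mathrm{CADD}_s(\tau)=\sup_{N(\boldsymbol\lambda)\ge s}\ \sup_\nu\ \mathbb E_\nu^{\boldsymbol\lambda}[\tau-\nu+1\mid\tau\ge\nu],$$
$$\mathrm{WADD}_s(\tau)=\sup_{N(\boldsymbol\lambda)\ge s}\ \sup_\nu\ \operatorname{ess\,sup}\ \mathbb E_\nu^{\boldsymbol\lambda}[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
The first never exceeds the second. We wish to minimize them subject to $\mathbb E_\infty[\tau]\ge\beta$.

### 2.1. Assumptions

For batch $j$, let
$$\ell_\lambda(y)=\log\frac{p_j(y;\lambda)}{p_j(y;\theta_j)},\qquad F_j(y)=\sup_{\lambda\in\Lambda^j}|\ell_\lambda(y)|,\qquad \rho_j(y,y')=\sup_{\lambda\in\Lambda^j}|\ell_\lambda(y)-\ell_\lambda(y')|.$$
A subscript $\lambda$ on $\mathbb P$, $\mathbb E$ or $\operatorname{Var}$ refers to i.i.d. samples from $p_j(\cdot\,;\lambda)$. We assume that $\ell_\lambda(y)$ is continuous in $\lambda$ and that $\sup_{\lambda\in\Theta^j}\mathbb E_\lambda F_j^2<\infty$. We also assume that there are numbers $V_j>0$ and $\kappa\ge1$ with the following properties for every $j$.

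**(A1)** If $g\ge0$ is measurable and $|g(y)-g(y')|\le\rho_j(y,y')$, then $\operatorname{Var}_\lambda g(Y)\le V_j\,\mathbb P_\lambda(g(Y)>0)$ for all $\lambda\in\Theta^j$.

**(A2)** For every $n$, some event $G$ determined by $n$ samples satisfies $\mathbb P_{\theta_j}(G)\le\kappa e^{-nV_j/\kappa}$ and $\inf_{\lambda\in\Lambda^j}\mathbb P_\lambda(G)\ge1/2$.

Our error terms depend on the model only through
$$v=24\kappa\sqrt{1+\log E}. \tag{1}$$
The assumptions hold in the following standard cases.

*Gaussian data.* Let the variance be $\sigma_j^2$ and let $\Lambda^j\subseteq\{\theta_j\pm\epsilon_j\}$. Since $g'=0$ almost everywhere on $\{g=0\}$, the Gaussian Poincaré inequality [17] gives (A1) with $V_j=\epsilon_j^2/\sigma_j^2$. The event $\{|\bar Y-\theta_j|\ge\epsilon_j\}$ gives (A2) with $\kappa=2$, whatever the values of $\epsilon_j$ and $\sigma_j$.

*Finite families.* Let $H_j=\min_{\lambda\in\Lambda^j}(-\log\mathbb E_{\theta_j}e^{\ell_\lambda/2})>0$. Then (A2) holds if $\kappa\ge\max\{2,|\Lambda^j|,V_j/H_j\}$. When $nH_j\ge\log2$, apply the Chernoff bound to $G=\{\max_{\lambda\in\Lambda^j}\sum_i\ell_\lambda(Y_i)\ge0\}$. Otherwise, take $G$ to be the whole space. If $F_j\le c$, then (A1) holds with $V_j=4c^2$, because $\operatorname{Var}g(Y)=\mathbb E[((g(Y)-g(Y'))^+)^2]$ for an independent copy $Y'$.

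*Poisson counts.* Let $\Lambda^j\subseteq\{\theta_j\pm\epsilon_j\}$, with all means in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Let $p$ be the Poisson$(\lambda)$ mass function. For a 1-Lipschitz $g\ge0$, put $\mathcal K=\{k\ge1:g(k)\ne g(k-1)\}$. Then $|g(Y)-g(0)|\le\sum_{k\in\mathcal K}\mathbf 1\{Y\ge k\}$, so
$$\operatorname{Var}g(Y)\le2\sum_{k\in\mathcal K}\mathbb E(Y-k+1)^+\le2e^\lambda\sum_{k\in\mathcal K}p(k)\le2e^\lambda(1+\lambda)\,\mathbb P(g(Y)>0).$$
Here we used $p(k+i)\le p(k)\lambda^i/(i+1)!$ and $p(k)\le\lambda p(k-1)$. Since $\rho_j(y,y')\le\epsilon_j|y-y'|/\lambda_-$ and $H_j\ge\epsilon_j^2/(8\lambda_+)$, both assumptions hold with $\kappa$ depending only on $\lambda_\pm$.

For a vector of independent modalities, the Efron–Stein inequality [17] gives (A1) with the sum of their constants.

### 2.2. The delay function

Consider the window $\{\nu,\dots,\nu+d-1\}$, and suppose it contains $n_j$ samples of batch $j$. Let $P_j$ be the baseline law of these samples. For a prior $\mu_j$ on $\Theta^j$, let $Q_j$ be their law when one parameter is drawn from $\mu_j$ and used for all of them. Define
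$$Z_j=\log\frac{dQ_j}{dP_j}=\log\int\exp\Big(\sum_{\nu\le i<\nu+d,\ b(i)=j}\ell_\lambda(Y_i)\Big)\mu_j(d\lambda),\qquad D_j=D(Q_j\|P_j),$$
and put $a_j=\mu_j(\Lambda^j)$. Let $\mathcal M_s$ be the set of all $\mu=(\mu_1,\dots,\mu_E)$ with $\sum_ja_j\ge s$. It is convex and weakly compact.

**Definition 1.** The *window information* and the *delay function* are
$$K_s(\nu,d)=\min_{\mu\in\mathcal M_s}\sum_{j=1}^ED_j,\qquad d_s(x)=\min\Big\{d\ge1:\ \frac1{Td}\sum_{\nu=1}^Te^{-K_s(\nu,d)}\le\frac1x\Big\}. \tag{2}$$

The first minimum is a convex program. It is attained because divergence is lower semicontinuous. Note that $d_s(x)\le\lceil x\rceil$, and that $K_s(\nu,d)$ is nondecreasing in $d$ by the data processing inequality. The average over $\nu$ appears because a good rule spends more of its false alarms on the phases where a change is hard to see.

## 3. Algorithms for Anomaly Detection

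### 3.1. A test for a single window

Let $\psi(z)=z-1+e^{-z}=z^2\int_0^1(1-u)e^{-uz}\,du$. Then
$$D_j=\mathbb E_{Q_j}\psi(Z_j)=\mathbb E_{P_j}[e^{Z_j}\psi(Z_j)].$$
We also have $e^z\psi(z)=z^2\int_0^1ue^{uz}\,du$. Comparing the integrals separately for $z\ge0$ and $z\le0$ gives
$$\min(1,e^z)\max\{z^2/2,\ \psi(-z)\}\le e^z\psi(z).$$
Since $e^{Z_j}\ge1-a_j$ and $\mathbb E_{P_j}\psi(-Z_j)=-\mathbb E_{P_j}Z_j$, it follows that
$$(1-a_j)\,\mathbb E_{P_j}Z_j^2\le2D_j,\qquad 0\le-(1-a_j)\,\mathbb E_{P_j}Z_j\le D_j. \tag{3}$$

The first lemma bounds the variance of the statistic by the information it carries, however many samples the window contains.

**Lemma 3.1.** *For every window and all priors,*
$$\sum_j\int\operatorname{Var}_\lambda(Z_j)\,\mu_j(d\lambda)\le v\sum_jD_j+1 .$$

*Proof.* Fix a batch and drop its index. Let $\mathcal V$ be its term on the left, and put $x=nV$. We show that $\mathcal V\le vD+1/E$.

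Replacing one sample $y$ by $y'$ changes $Z$ by at most $\rho(y,y')$. The Efron–Stein inequality and (A1) therefore give, for every real $h$,
$$\operatorname{Var}_\lambda\big((Z-h)^+\big)\le x\,\mathbb P_\lambda(Z>h). \tag{4}$$

Suppose first that $x\le x_0:=4\kappa^2(1+\log E)$, and take $h=\max(1,\sqrt x)$. We have $\psi(z)\ge z^2/3$ for $z\le1$ and $\psi(z)\ge z/3$ for $z\ge1$. Hence $\min(z,h)^2\le3h\psi(z)$ and $\mathbf 1\{z>h\}\le3\psi(z)/h$. Writing $Z=\min(Z,h)+(Z-h)^+$ and using (4), we obtain
$$\mathcal V\le2\,\mathbb E_Q\min(Z,h)^2+2x\,Q(Z>h)\le6(h+x/h)D\le12\sqrt{x_0}\,D=vD .$$

Now suppose that $x>x_0$. Letting $h\to-\infty$ in (4) gives $\operatorname{Var}_\lambda Z\le x$. Using this for $\lambda\ne\theta$, and (3) for $\lambda=\theta$, gives $\mathcal V\le2D+ax$. Apply the variational inequality $D\ge\mathbb E_Qf-(\mathbb E_Pe^f-1)$ to $f=\frac{x}{2\kappa}\mathbf 1_G$, with $G$ from (A2). This yields
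$$D\ge\frac{ax}{4\kappa}-\kappa e^{-x/(2\kappa)} .$$
Thus $\mathcal V\le(2+4\kappa)D+4\kappa^2e^{-x_0/(2\kappa)}\le vD+1/E$. ∎

For $0<\delta\le1/2$, define
$$r(x)=\sqrt{v(x+1)/\delta}.$$
Fix $s$ and a window that starts at $\nu$. The *level* of a test on this window is its alarm probability under $\mathbb P_\infty$. Its *power* is the infimum of its alarm probability under $\mathbb P_\nu^{\boldsymbol\lambda}$ over $N(\boldsymbol\lambda)\ge s$. We write $Z^\mu=\sum_jZ_j$.

**Lemma 3.2.** *Let $K=K_s(\nu,d)$.*

*(a) For each $K'\in[0,K]$, there are priors $\mu$ such that the test $\{Z^\mu\ge K'-r(K')\}$ has level at most $e^{-K'+r(K')}$ and power at least $1-\delta$.*

*(b) Every randomized test with power at least $\delta$ has level at least $e^{-K-5r(K)}$.*

*Proof of (a).* The level bound follows from $\mathbb E_\infty e^{Z^\mu}=1$. Write $r=r(K')$. If $r\ge K'$, concentrate every prior at the baseline. Then $Z^\mu=0$ and the power is one.

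Otherwise, put $t=1/(2\delta r)$, so that $tv(K'+1)=r/2$ and $tv<1$. Define
$$\varphi_j^\mu(\lambda)=\mathbb E_\lambda Z_j-t\operatorname{Var}_\lambda Z_j,\qquad\Gamma(\mu,\mu')=\sum_j\int\varphi_j^\mu\,d\mu_j' ,$$
where $Z_j$ is built from $\mu_j$. By Lemma 3.1, every $\mu\in\mathcal M_s$ satisfies
$$\Gamma(\mu,\mu)\ge(1-tv)K'-tv=K'-r/2 .$$

We use Ky Fan's inequality [18] in the following form. Suppose a real function $\Gamma$ on the square of a compact convex subset of a Hausdorff topological vector space is continuous in its first argument and affine in its second. Then some $\mu$ satisfies $\inf_{\mu'}\Gamma(\mu,\mu')\ge\inf_{\mu'}\Gamma(\mu',\mu')$.

Our $\Gamma$ is continuous in $\mu$ by dominated convergence. Indeed, weak convergence of $\mu_j$ implies pointwise convergence of $Z_j$, and $|Z_j|\le\sum_iF_j(Y_i)$. Taking $\mu'$ to consist of point masses, we obtain one $\mu$ such that
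$$\sum_j\varphi_j^\mu(\lambda_j)\ge K'-r/2\qquad\text{whenever }N(\boldsymbol\lambda)\ge s. \tag{5}$$
Let $U$ be the variance of $Z^\mu$ under such a configuration. By independence and (5), its mean is at least $K'-r/2+tU$. Chebyshev's inequality gives
$$\mathbb P_\nu^{\boldsymbol\lambda}(Z^\mu<K'-r)\le\frac{U}{(r/2+tU)^2}\le\frac1{2rt}=\delta. \tag{6}$$

*Proof of (b).* Write $r=r(K)$, and let $\mu$ attain $K$. Mixing the priors with the baseline does not increase the divergence, so we may assume $\sum_ja_j=s$. Draw $\boldsymbol\lambda$ from $\pi=\bigotimes_j\mu_j$. Then $N$ is a sum of independent Bernoulli variables, with mean $s$ and variance $\sigma^2=\sum_ja_j(1-a_j)$.

Let $m_j(\lambda)=\mathbb E_\lambda Z_j$. Given $\boldsymbol\lambda$, the statistic $Z^\mu$ has mean $M=\sum_jm_j(\lambda_j)$ and variance $U=\sum_j\operatorname{Var}_{\lambda_j}Z_j$. Lemma 3.1 gives $\mathbb E_\pi U\le\delta r^2$.

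*Step 1: the mean depends only on $N$.* Put $\gamma=\operatorname{Cov}_\pi(M,N)/\sigma^2$, or $\gamma=0$ if $\sigma=0$. Let $\chi_j$ be the indicator of $\Lambda^j$, and set
$$h_j=m_j-D_j-\gamma(\chi_j-a_j).$$
These functions are bounded, $\int h_j\,d\mu_j=0$, and $\sum_j\int h_j\chi_j\,d\mu_j=0$. Hence the priors $(1+uh_j)\mu_j$ belong to $\mathcal M_s$ for small $|u|$.

Along this path, $dQ_j/dP_j$ is affine in $u$, with derivative bounded by a constant times $e^{Z_j}$. We may therefore differentiate under the integral. The derivative of $\sum_jD_j$ at $u=0$ is
$$\sum_j\int h_jm_j\,d\mu_j=\sum_j\int h_j^2\,d\mu_j .$$
It vanishes by optimality, so each $h_j$ is zero $\mu_j$-almost everywhere. In particular, $\gamma a_j=D_j-m_j(\theta_j)$ whenever $a_j<1$. Multiplying by $1-a_j$, summing and using (3), we conclude that
$$M=K+\gamma(N-s)\quad\pi\text{-a.s.},\qquad 0\le\gamma\sigma^2\le2K. \tag{7}$$

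*Step 2: many configurations are hard.* We claim that the set
$$\mathcal A=\{N\ge s,\ M\le K+3,\ U\le4\delta r^2\}$$
has $\pi(\mathcal A)\ge1/(22(K+1))$. We use the fact that if a sum of independent Bernoulli variables has an integer mean, then this mean is a mode [19] and a median [20].

Suppose $\sigma\le2K+1$. Since $s$ is a mode, Chebyshev's inequality gives $\pi(N=s)\ge3/(4(4\sigma+1))$. One value of $\chi_j$ has probability at least $1/2$, so $\max_k\pi(N-\chi_j=k)\le2\pi(N=s)$. Thus the conditional law of $\lambda_j$ given $N=s$ is at most $2\mu_j$, and $\mathbb E_\pi[U\mid N=s]\le2\delta r^2$. By (7) and Markov's inequality,
$$\pi(\mathcal A\cap\{N=s\})\ge\frac{3}{8(8K+5)}\ge\frac1{22(K+1)} .$$

Suppose instead that $\sigma>2K+1$. By (7), $M$ has standard deviation $\gamma\sigma<1$. Since $s$ is a median, $\pi(\mathcal A)\ge\frac12-\frac19-\frac14>\frac1{22}$. This proves the claim.

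*Step 3: change of measure.* Let $\phi$ be a test with power at least $\delta$, and put $z=K+3+3r$. For $\boldsymbol\lambda\in\mathcal A$, Chebyshev's inequality gives $\mathbb P_\nu^{\boldsymbol\lambda}(Z^\mu>z)\le\delta/2$. The $\pi$-mixture of the window laws has likelihood ratio $e^{Z^\mu}$. Hence
$$\mathbb E_\infty\phi\ge e^{-z}\int\mathbb E_\nu^{\boldsymbol\lambda}\big[\phi\,\mathbf 1\{Z^\mu\le z\}\big]\,\pi(d\boldsymbol\lambda)\ge\frac{\delta e^{-z}}{44(K+1)} .$$
Finally, $r>6$ and $44(K+1)/\delta\le2r^2\le e^r$. The right side is thus at least $e^{-K-5r}$. ∎

### 3.2. Algorithm for detecting a change in any number of batches

Let $\beta\ge2T$ and $v/\log\beta\le\delta\le1/2$. Put
$$\Delta=6\sqrt{\frac{v\log\beta}{\delta}},\qquad L=\log\beta+\Delta. \tag{8}$$
Group the values $s=1,\dots,E$ according to $\lfloor\log d_s(e^L)/\log(1+\delta)\rfloor$, and let $\mathcal S$ contain the smallest member of each group. For each $s\in\mathcal S$, do the following.

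1. Set $d=d_s(e^L)$ and $g=\lceil\delta d\rceil$.
2. To the window of length $d$ starting at $k$, assign the test of Lemma 3.2(a) with $K'_k=\min\{K_s(k,d),L\}$. Write $\alpha_k=e^{-K_k'+r(K_k')}$. These choices need only depend on $k$ modulo $T$.
3. Choose the residue class modulo $g$ that contributes least to $\sum_{k\le2\beta}\alpha_k$. Run the test for every start time $k\ge1$ in this class.

All these choices are made before any data are seen. The stopping time $\tau^*$ is the first time at which one of the tests ends with an alarm.

**Theorem 3.3.** *Under the assumptions of Section 2.1, let $\beta\ge2T$ and $v/\log\beta\le\delta\le1/2$. Then $\mathbb E_\infty[\tau^*]\ge\beta$ and, simultaneously for all $s\in\{1,\dots,E\}$,*
$$\mathrm{WADD}_s(\tau^*)\le(1+7\delta)\,d_s(\beta e^{\Delta}). \tag{9}$$
*Conversely, every stopping time with $\mathbb E_\infty[\tau]\ge\beta$ satisfies*
$$\mathrm{CADD}_s(\tau)\ge(1-\delta)\,d_s(\beta e^{-\Delta}). \tag{10}$$

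*Proof.* Write $\Delta=6\Delta_0$. The hypotheses imply $48\le\Delta_0\le\log\beta$. Hence $L+1\le8\log\beta$, $r(L)\le3\Delta_0$ and $r(\log\beta)\le1.1\Delta_0$.

*False alarms.* Fix $s\in\mathcal S$. We have $\alpha_k\le e^{3\Delta_0}(e^{-K_s(k,d)}+e^{-L})$. By (2), the average of $\alpha_k$ over a period is at most $2de^{-3\Delta_0}/\beta$. Since $2\beta+T\le5\beta/2$,
$$\sum_{k\le2\beta}\alpha_k\le5de^{-3\Delta_0}.$$
The chosen residue class contributes at most $5e^{-3\Delta_0}/\delta$. Moreover, $1/\delta\le\Delta_0^2$ and $|\mathcal S|\le1+2(L+1)/\delta\le\Delta_0^2$. A union bound gives
$$\mathbb P_\infty(\tau^*\le2\beta)\le5\Delta_0^4e^{-3\Delta_0}\le1/4, \tag{11}$$
so $\mathbb E_\infty[\tau^*]\ge\beta$.

*Upper bound.* Given $s$, let $s'\le s$ be the member of $\mathcal S$ in its group. Its window length satisfies $d\le(1+\delta)d_s(e^L)$. Its tests raise an alarm with probability at least $1-\delta$ on any post-change window, whenever $N(\boldsymbol\lambda)\ge s$.

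Divide the times from $\nu$ onward into stretches of length $d+g-1\le(1+\delta)d$. Each stretch contains a tested window. These windows are independent of one another and of $\mathcal F_{\nu-1}$. Therefore
$$\mathrm{WADD}_s(\tau^*)\le\frac{(1+\delta)^2}{1-\delta}\,d_s(e^L)\le(1+7\delta)\,d_s(e^L).$$

*Lower bound.* We may assume that $\mathcal D=\mathrm{CADD}_s(\tau)$ is finite. Put $d=\lfloor\mathcal D/(1-\delta)\rfloor\ge1$ and $S(\nu)=\mathbb P_\infty(\tau\ge\nu)$.

If $S(\nu)>0$, define a randomized test on the window of length $d$ starting at $\nu$ as follows. Simulate a past conditionally on $\tau\ge\nu$, append the window, and raise an alarm if $\tau<\nu+d$. By Markov's inequality, the power is at least $1-\mathcal D/(d+1)\ge\delta$. The level is $1-S(\nu+d)/S(\nu)$. Lemma 3.2(b) gives
$$S(\nu+d)\le S(\nu)e^{-w_\nu},\qquad w_\nu=\exp\{-K_s(\nu,d)-5r(K_s(\nu,d))\}.$$
This also holds when $S(\nu)=0$.

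Multiply these inequalities over $\nu\le n$ and cancel common factors. As $S$ is nonincreasing and at most one, we get $S(n+d)^d\le\exp(-\sum_{\nu\le n}w_\nu)$, which is trivial if $S(n+d)=0$. Let $\bar w\le1$ be the average of $w_\nu$ over a period. Then
$$\beta\le\sum_{k\ge1}S(k)\le d+T\sum_{m\ge0}e^{-mT\bar w/d}\le T+\frac{2d}{\bar w},$$
so $\bar w\le4d/\beta$.

According to whether $K_s(\nu,d)$ exceeds $\log\beta$ or not, we have $e^{-K_s(\nu,d)}\le1/\beta+e^{5.5\Delta_0}w_\nu$. Consequently,
$$\frac1{Td}\sum_{\nu=1}^Te^{-K_s(\nu,d)}\le\frac{1+4e^{5.5\Delta_0}}\beta\le\frac{e^\Delta}\beta .$$
Thus $d\ge d_s(\beta e^{-\Delta})$, which proves (10). ∎

Since $E\le T\le\beta/2$, the choice $\delta=(v/\log\beta)^{1/3}$ is $O((\log\beta)^{-1/6})$, with a constant depending only on $\kappa$. It gives $e^\Delta=\beta^{6\delta}$, which is the form stated in the introduction.

For $s=1$, we have $\sigma\le1$ in Step 2 of Lemma 3.2(b), so only configurations with $N=1$ are needed. Hence (10) also holds for the model of [1] in which exactly one batch changes.

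For a fixed family of $m$ configurations, the CUSUM bank of [2] is first-order optimal at each one. This property can be retained. With threshold $\log(8\beta m)$, Ville's inequality and a union bound show that the bank stops by time $2\beta$ with $\mathbb P_\infty$-probability at most $1/4$. By (11), the minimum of its stopping time and $\tau^*$ meets the false alarm constraint and has both delay guarantees.

### 3.3. Algorithm for unbounded post-change parameter sets

Suppose that each $p_j(y;\lambda)$ is proportional to $e^{\eta_j(\lambda)y}$ with respect to a measure on $\mathbb R$. Assume that $\eta_j$ is strictly increasing and takes values in the interior of the natural parameter space. Let $\Lambda^j\subseteq\{\theta_j\pm\epsilon_j\}$, and let $\bar\Lambda^j$ contain all parameters at or beyond a point of $\Lambda^j$, as seen from $\theta_j$. In the two-sided case,
$$\bar\Lambda^j=\{\lambda:|\lambda-\theta_j|\ge\epsilon_j\}.$$
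We make one modification to $\tau^*$. In each test built from (5), we replace $Z_j$ by zero whenever $\min_{\lambda\in\Lambda^j}\varphi_j^\mu(\lambda)\le0$.

**Theorem 3.4.** *For the modified rule, Theorem 3.3 remains true when the delays are maximized over post-change parameters in $\bar\Lambda^j$. The quantities $\kappa$ and $d_s$ are still computed from the sets $\Lambda^j$.*

*Proof.* Enlarging the sets preserves (10). The modified statistic is still a log-likelihood ratio, so the levels remain valid. It suffices to extend the power bound in Lemma 3.2(a). We drop the superscript $\mu$.

First, (5) survives the modification. Given a configuration, move each affected batch whose statistic was removed to a minimizer of $\varphi_j$ on $\Lambda^j$. In (5) for this new configuration, all the removed terms are nonpositive, because also $\varphi_j(\theta_j)\le\mathbb E_{\theta_j}Z_j\le0$. Dropping them preserves the inequality.

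Next, consider a retained batch and a parameter $\bar\lambda$ beyond $\lambda\in\Lambda^j$. We combine the truncation used for monotone mean–variance criteria [21] with a sign-change argument of Karlin [22]. Put
$$c=\mathbb E_\lambda Z_j,\qquad\tilde Z_j=\min\{Z_j,\ c+1/(2t)\},\qquad f=\tilde Z_j-t(\tilde Z_j-c)^2 .$$
Then $f$ is a continuous nondecreasing function of $Z_j$, and $Z_j-t(Z_j-c)^2\le f\le Z_j$. With $\varphi=\varphi_j(\lambda)$, this gives
$$\mathbb E_{\theta_j}f\le0<\varphi\le\mathbb E_\lambda f. \tag{12}$$

The statistic $Z_j$ is a convex function of the sum $x$ of its samples. So $\mathcal J=\{x:f<\varphi\}$ is an open interval. By (12), it is neither empty nor all of $\mathbb R$.

Let $q_0$ and $q_1$ be the likelihood ratios of $\theta_j$ and $\bar\lambda$ with respect to $\lambda$. They are exponentials in $x$, one increasing and one decreasing. Hence there are $A_0,A_1\ge0$, not both zero, such that $A_0q_0+A_1q_1$ is below one on $\mathcal J$ and at least one elsewhere. For bounded $\mathcal J$, make the sum equal to one at both endpoints and use convexity. For a half-line, use one exponential alone.

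Thus $(f-\varphi)(A_0q_0+A_1q_1-1)\ge0$. Taking expectations under $\lambda$ gives
$$A_0(\mathbb E_{\theta_j}f-\varphi)+A_1(\mathbb E_{\bar\lambda}f-\varphi)\ge\mathbb E_\lambda f-\varphi\ge0 .$$
By (12), this forces $\mathbb E_{\bar\lambda}f\ge\varphi$. Therefore
$$\mathbb E_{\bar\lambda}\tilde Z_j-t\operatorname{Var}_{\bar\lambda}\tilde Z_j\ge\mathbb E_{\bar\lambda}f\ge\varphi_j(\lambda).$$

Given a configuration in the enlarged class, apply this to every retained batch whose parameter lies beyond $\Lambda^j$, and put $\tilde Z_j=Z_j$ for the others. By (5), the bound (6) holds for $\sum_j\tilde Z_j$. It then holds for $\sum_jZ_j\ge\sum_j\tilde Z_j$. ∎

## 4. Examples and Conclusions

### 4.1. Explicit delays

We write $\mathcal D_s^*$ for the minimax delay under either criterion. Each asymptotic value below is attained by $\tau^*$. For a finite prior $\mu_j$ with entropy $\mathcal H(\mu_j)$, we use
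$$0\le n_j\int\mathbb E_\lambda[\ell_\lambda]\,\mu_j(d\lambda)-D_j\le\mathcal H(\mu_j). \tag{13}$$
This holds because the middle expression is the mutual information between the parameter and the samples.

First fix a model with finite sets $\Lambda^j$. Let $I_s$ be the sum of the $s$ smallest of the numbers $(|B_j|/T)\min_{\lambda\in\Lambda^j}\mathbb E_\lambda[\ell_\lambda]$. By (13), $K_s(\nu,d)=dI_s+O(1)$, so $\mathcal D_s^*\sim\log\beta/I_s$. This recovers the classical formula, and Theorem 3.4 extends it to the unbounded sets.

When the model grows, the answer changes. Let $\xi$ be a standard normal variable, fix $\epsilon>0$, and put $I=\epsilon^2/2$. Define
$$J(n)=\mathbb E\log\cosh(n\epsilon^2+\epsilon\sqrt n\,\xi)-nI,\qquad n=0,1,2,\dots,$$
and extend $J$ by linear interpolation.

**Corollary 4.1.** *Let $E=T$. Let the data be Gaussian with unit variance, baseline mean zero and post-change means $|\lambda_j|\ge\epsilon$. Let $\beta\to\infty$, with $T\le\beta/2$ varying arbitrarily.*

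*(i) If all batches change, then*
$$\mathcal D_T^*\sim T\,J^{-1}\Big(\frac{\log\beta}T\Big).$$

*(ii) Put $w=\log(T/s)$ and $y=s^{-1}\log(\beta/T)$. If $y\to\infty$ and $w=O(y)$, then*
$$\mathcal D_s^*\sim\frac TI\Big(\log\frac Ts+\frac1s\log\frac\beta T\Big).$$

*Proof.* By Theorem 3.4, we may compute with $\Lambda^j=\{\pm\epsilon\}$. By convexity, the priors may be taken symmetric.

(i) A batch with $n$ samples contributes $J(n)$, so $K_T(\nu,d)=TJ(d/T)$. The increments of $J$ are the expected divergences of the successive predictive laws of an exchangeable sequence from the baseline. They are nondecreasing by convexity of divergence. Thus $J$ is convex, and $0<J(1)\le J(x)/x\le I$.

Now $d_T(x)$ is the least $d$ with $TJ(d/T)+\log d\ge\log x$. It is of order $\log x$, so the term $\log d$ is negligible. Since $J^{-1}$ is concave and vanishes at zero, a factor $1+o(1)$ in its argument changes its value by a factor $1+o(1)$. Theorem 3.3 gives the claim.

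(ii) For $d=nT$, convexity lets every prior put mass $a/2$ on each of $\pm\epsilon$, where $a=s/T$. We claim that
$$s(nI-w-2)\le K_s(\nu,nT)\le s\big[(nI-w)^++1+\epsilon\sqrt n\big].$$
The lower bound follows from (13), since the entropy is at most $a(w+2)$. For the upper bound, use $D_j\le a\,\mathbb E_\epsilon Z_j$ and $Z_j\le\log(1+e^{\epsilon|X|-nI-w})$, where $X$ is the sum of the $n$ samples.

We have $\log\beta=sy+w+\log s=O(sy)$. So for $x=\beta^{1+o(1)}$, the condition in (2) reads $K_s(\nu,nT)+\log n\ge(1+o(1))sy$. For any fixed $\eta\in(0,1)$, it eventually holds at $n=\lceil(1+\eta)(w+y)/I\rceil$ and fails at $n=\lfloor(1-\eta)(w+y)/I\rfloor$. ∎

In (i), the delay is the classical $\log\beta/I$ if $T=o(\log\beta)$. If $T\ge\log\beta/J(1)$, it is $\log\beta/J(1)$. This is larger by a factor of at least $\epsilon^{-2}$, since Jensen's inequality gives $J(1)\le\log\cosh\epsilon^2\le\epsilon^4/2$.

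### 4.2. Comparison with the GLR rule

The all-batch rule $\tau_a$ of [1] stops when
$$W_n=\max_{k\le n}\ \max_{\boldsymbol\lambda\in\prod_j\Lambda^j}\ \sum_{i=k}^n\ell_{\lambda_{b(i)}}(Y_i)$$
exceeds a threshold $A$. For finite sets, this is also the statistic of the CUSUM bank in [2].

**Proposition 4.2.** *In the model of Corollary 4.1(i), take $\Lambda^j=\{\pm\epsilon\}$ with $\epsilon\le1$. There is $c>0$, depending only on $\epsilon$, such that for all large $T$, every threshold with $\mathbb E_\infty[\tau_a]\ge2T$ gives $\mathbb E_1^{\boldsymbol\lambda}[\tau_a]\ge cT$.*

*Proof.* At the end of a cycle, $W_n$ is at least the sum of $\epsilon|Y_i|-\epsilon^2/2$ over that cycle. Under $\mathbb P_\infty$, these terms have a mean $m>0$. For large $T$, the sum exceeds $mT/2$ with probability at least $2/3$, independently across cycles. So $A\le mT/2$ would give $\mathbb E_\infty[\tau_a]\le3T/2$. Hence $A>mT/2$.

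On the other hand, $W_n\le\epsilon\sum_{i\le n}|Y_i|$. Wald's identity gives $A\le\epsilon(1+\epsilon)\,\mathbb E_1^{\boldsymbol\lambda}[\tau_a]$. ∎

For $T=\lfloor\beta/2\rfloor$, the delay of $\tau_a$ is therefore at least linear in $\beta$, while that of $\tau^*$ is $(1+o(1))\log\beta/J(1)$.

### 4.3. Sharpness of the error term

For fixed $\delta$ and $\kappa$, the term $\Delta$ has order $(\log E)^{1/4}(\log\beta)^{1/2}$. The factor involving $E$ is necessary.

**Proposition 4.3.** *Let $\delta=1/10$. There are a constant $c>0$ and a sequence of Gaussian models, with $E\to\infty$ and $\beta\ge2T$, for which (10) is false if $\Delta$ is replaced by $c(\log E)^{1/4}(\log\beta)^{1/2}$.*

*Proof.* Let $n\to\infty$ and $T=n^2$. A cycle starts with a run of $n$ batches of length one, and one long batch fills the rest. Put
$$s=\lceil\log n\rceil,\qquad a=s/n,\qquad\epsilon=\sqrt{2\log(1/a)},\qquad u=\epsilon\sqrt s/10 .$$
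All batches have baseline $\mathcal N(0,1)$ and $\Lambda^j=\{\epsilon\}$.

Give mass $a$ to $\epsilon$ in each short batch. For one sample, $Z_j=\log(1-a+e^{\epsilon(Y-\epsilon)})$. In an affected batch, this has the law of $\epsilon\xi^++O(1)$, with a uniformly bounded remainder. In an unaffected batch, its mean lies in $[\log(1-a),0]$. Hence $K_0:=nD_j$ has order $s\epsilon$. Set $\beta=Te^{K_0+3u/4}$. Then $u$ has the same order as $(\log E)^{1/4}(\log\beta)^{1/2}$, namely $\log n$.

A window with $d\le1.8T$ and $n<\nu\le0.2T$ sees each short batch at most once, so $K_s(\nu,d)\le K_0$. At least a tenth of all phases are of this kind. By (2), for large $n$,
$$d_s(\beta e^{-u/2})>1.8T. \tag{14}$$

Now compare three log-likelihood ratios with $K_0+u$, once per cycle:

1. The sum $\sum_jZ_j$ over the latest run of short batches.
2. The corresponding sum, with the same priors, over the latest two runs.
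3. The log-likelihood ratio of the last $\lceil T/10\rceil$ samples of the long batch.

The probability of a false alarm by time $2\beta$ is at most $3(2\beta/T+1)e^{-K_0-u}\to0$. So this rule meets the false alarm constraint.

If the long batch changes, the third test has power tending to one, and the delay is at most $(1.1+o(1))T$. Otherwise, at least $s$ short batches change. The statistics are increasing in the data, so we may assume that exactly $s$ change.

The first statistic then has mean $K_0$. By (3), its unaffected terms have total variance at most $2K_0=o(s\epsilon^2)$. The central limit theorem shows that the power of the first test tends to
$$\mathbb P\Big(\xi\ge0.1\big/\sqrt{\operatorname{Var}\xi^+}\Big)>0.4 .$$
In the second statistic, an affected term is at least $\epsilon^2/2$ plus a centered normal variable of variance $2\epsilon^2$. The unaffected terms sum to at least $n\log(1-a)=-O(s)$. As $s\epsilon^2/(K_0+u)\to\infty$, the power of the second test tends to one.

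The first complete post-change run ends within $T+n$ samples, and the second ends $T$ samples later. If both tests fail, which has probability $o(1)$, the remaining expected delay is $O(T)$. The worst-case delay is therefore at most $(1.6+o(1))T$. By (14), this is below $0.9\,d_s(\beta e^{-u/2})$. ∎

### 4.4. Conclusions

The function (2) determines the minimax delay in the batch model, for every period up to $\beta/2$ and every number of affected batches, up to a factor $1+o(1)$ in the delay and in $\log\beta$. The uniformity relies on (A1) and (A2), which the fixed-period theory of [2] does not need. As in [1], the baseline is taken as known.

The numerical constants have not been optimized. The priors used by $\tau^*$ come from an existence theorem, and computing them efficiently remains open. So does the extension to a baseline estimated from a few training cycles.
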